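# First-Order Optimal Design of Safe Output Feedback Controllers under Small Model Mismatch

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller synthesized from noisy data must respect its constraints on every plant that the data leave possible. How much performance does this requirement cost, and can a design avoid losing more? We answer both questions for strictly feasible finite-horizon constrained linear-quadratic problems with a small model mismatch $\epsilon$. Furieri, Guo, Martin and Ferrari-Trecate bounded the suboptimality by $O(\epsilon)$ plus a term that is not quantified when constraints are active. We give a design, based on two convex programs, whose cost is within $O(\epsilon^2)$ of that of the best robustly safe affine controller, simultaneously on every plant of the uncertainty set. Its gap to the model-based affine optimum is $\kappa+O(\epsilon^2)$, where $\kappa=O(\epsilon)$ is the value of an explicit linear program. No robustly safe affine controller has a smaller first-order term, and the earlier design can exceed it by an arbitrarily large factor. Our second program is semi-infinite in general, and has polynomial size for $\infty$-norm uncertainty on time-invariant plants with a fixed number of outputs. For smooth measurement noise and bounded inputs, we also prove a non-algorithmic first-order optimality result among all causal policies.

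## I. Introduction

Identifying a model from noisy input-output data leaves the designer with a set of possible plants. Hard constraints must be enforced on the whole set, whereas performance matters only on the plant that generated the data. Part of the resulting performance loss is unavoidable. Another part is caused by the approximations that make the design tractable. A suboptimality analysis should tell the two apart.

Without constraints, the rates are well understood. Robust Linear Quadratic Gaussian synthesis comes with a bound that is linear in the model error [3], and certainty equivalence achieves a quadratic one [4]. With robust constraints, Dean et al. [2] treated state feedback, and Furieri et al. [1] treated finite-horizon output feedback. The main result of the latter work [1, Thm. 2] is a safe controller whose cost $\hat J^2$ compares with the model-based optimum $J^{\star2}$ as

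$$
\frac{\hat J^2-J^{\star2}}{J^{\star2}}\le O(\epsilon_2)+4S(\epsilon_\infty)\,(1+O(\epsilon_2)). \tag{1}
$$

Here $\epsilon_2$ and $\epsilon_\infty$ bound the model error in two norms, and $S$ is the relative excess cost of an auxiliary tightened problem. For small errors, $S$ vanishes if the constraints are inactive. Otherwise it is evaluated numerically. The bound of [2] contains an analogous term, which its authors describe as difficult to characterize analytically.

Later work has produced regret bounds for safe online learning with state measurements, under robust constraints [5], for scalar systems [6], and under chance constraints [7]. Less conservative tightenings have been developed for robust predictive control [8]. We are not aware of a result that determines the unavoidable part of (1), or of a design proved to attain it.

### A. Contributions

We assume that the constraints are strictly feasible and that the mismatch level $\epsilon$ is small. The first three results hold within the class of affine controllers, and also within the class of linear controllers used in [1, Thm. 2].

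1. We construct one safe controller that is within $O(\epsilon^2)$ of the best robustly safe controller for *each* plant of the uncertainty set, whether or not constraints are active (Theorem 2). The constants are explicit. The same theorem replaces (1) by an explicit bound without $S$.
2. We determine the gap to the model-based optimum up to $O(\epsilon^2)$, with a matching lower bound for every robustly safe controller (Theorem 3). Neither uniqueness of the multipliers nor strict complementarity is needed.
3. We show that the order $\epsilon^2$ cannot be improved, and that the design of [1] can miss the optimal first-order term by any factor (Section V).
4. Under a smooth measurement-noise density and bounded inputs, we obtain a gap $O(\epsilon)$ to the best model-based *nonlinear* policy, and $O(\epsilon^{3/2})$ to the best robustly safe one (Theorem 4). This result comes without an algorithm.

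Several ingredients are borrowed. The setting is that of [1], and the parametrization comes from [9], [10], with the nonlinear version in [11]. Linearizing robust constraints in the uncertainty, and compensating with curvature bounds, are known techniques [12]–[14]. Strong convexity as the source of a quadratic rate appears in [4], and mixing with a strictly safe policy is common in safe learning [5], [7]. The multiplier formula in Theorem 3 follows the pattern of classical sensitivity analysis [15]. What we add is a comparison with the *global* optimum over the nonconvex set of robustly safe controllers, valid on all plants at once.

### B. Paper structure

Section II recalls the model-based problem. Section III presents the design and Section IV analyzes it. Section V gives examples in closed form, and Section VI concludes. The longer proofs are in the Appendix.

### C. Notation

We write $\|\cdot\|_2$ and $\|\cdot\|_\infty$ for vector norms and the matrix norms they induce. The Frobenius norm is $\|\cdot\|_F$, with inner product $\langle\cdot,\cdot\rangle$. For a row vector, $\|\cdot\|_1$ is the sum of the absolute values of its entries. We set

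$$|M|=\max(\|M\|_2,\|M\|_\infty).$$

This norm is submultiplicative, and $|M|\le\sqrt n\,\|M\|_F$ if $M$ has $n$ columns.

## II. Problem Statement: Safe Design with a Known Model

Stack the outputs $y\in\mathbb R^{Np}$ and the inputs $u\in\mathbb R^{Nm}$ over a horizon $N$. A *plant* is a pair $\theta=(G,y_0)$, where the impulse response matrix $G$ is strictly block lower triangular and $y_0$ is the free response. The closed loop is

$$
y=y_0+Gu+v,\qquad u=Ky+g+w, \tag{2}
$$

with $K$ block lower triangular. We fix either the *affine* class, in which $g$ is free, or the *linear* class, in which $g=0$. A *controller* is a member of that class, and is denoted simply by $K$.

The noises satisfy $\|v\|_\infty\le v_\infty$ and $\|w\|_\infty\le w_\infty$. Let $\Omega\subset\mathbb R^n$, with $n=N(p+m)+1$, be the box of admissible vectors $\omega=(v,w,1)$. As in the analysis of [1], the noise has zero mean and the weights and covariances are identities. Thus $\mathbb E[\omega\omega^{\mathsf T}]=I$, and the cost of the trajectory $z=(y,u)$ is

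$$J(\theta,K)^2=\mathbb E\|z\|_2^2 .$$

A controller is *safe for $\theta$* if $Fz\le b$ for all $\omega\in\Omega$. We scale the constraints so that each row satisfies $\|F_j\|_1\max(1,v_\infty,w_\infty)\le1$.

### A. Convex design through closed-loop responses

Solving (2) gives $z=\Psi(\theta,K)\,\omega$ for a matrix $\Psi(\theta,K)$, called the *response*. We write $\Psi_y,\Psi_u$ for its two block rows and $\Psi^v$ for its first $Np$ columns. The following is the input-output parametrization [9], [10], [1].

**Proposition 1.** The map $K\mapsto\Psi(\theta,K)$ is a bijection onto the affine space $\mathcal A(\theta)$ of matrices with

$$
\Psi_u=\begin{bmatrix}Q& I+QG& Qy_0+q\end{bmatrix},\qquad \Psi_y=G\Psi_u+\begin{bmatrix}I&0&y_0\end{bmatrix},
$$

where $Q$ is block lower triangular, and $q=0$ for the linear class.

*Proof.* Take $[Q\ \ q]=(I-KG)^{-1}[K\ \ g]$. The inverse map is $[K\ \ g]=(I+QG)^{-1}[Q\ \ q]$. Both inverses exist because $KG$ and $QG$ are nilpotent. ∎

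We have $J(\theta,K)=\|\Psi(\theta,K)\|_F$. Safety is equivalent to $c(\Psi(\theta,K))\le0$, where

$$
c(\Psi)=\max_j\max_{\omega\in\Omega}\,(F_j\Psi\omega-b_j).
$$

The function $c$ is convex and, by our scaling, 1-Lipschitz for $\|\cdot\|_\infty$. For the true plant $\theta^\star$, the model-based problem is

$$
J^{\star2}=\min\{\|\Psi\|_F^2:\ \Psi\in\mathcal A(\theta^\star),\ c(\Psi)\le0\}. \tag{3}
$$

We denote its solution by $\Psi^\star$ and the corresponding controller by $K^\star$. When $\theta^\star$ is only known approximately, two questions arise.

- **Q1)** Can one convex design be nearly as good as every other safe design, whichever plant is the true one?
- **Q2)** What is the smallest loss with respect to $K^\star$ that is compatible with guaranteed safety?

## III. The Data-Driven Case: Robustly Safe Synthesis without First-Order Conservatism

### A. From identification errors to doubly-robust controllers

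As in [1], the data enter only through the result of an identification step. For a mismatch $\xi=(\Delta,\delta)$ between two plants, put $|\xi|=\max(|\Delta|,|\delta|)$.

**Assumption 1.** We know an estimate $\hat\theta$ and a compact set of plants $\Theta$ that contains $\hat\theta$ and $\theta^\star$. For a known $\epsilon>0$, every $\theta\in\Theta$ satisfies $|\theta-\hat\theta|\le\epsilon$.

This covers the uncertainty set of [1], with $\epsilon=\max(\epsilon_2,\epsilon_\infty)$, as well as ellipsoids and polytopes. Let $\mathcal K$ be the set of *doubly-robust* controllers, that is, those safe for every $\theta\in\Theta$. Any method that guarantees safety from the information $\theta^\star\in\Theta$ must return an element of $\mathcal K$.

Associate with $\xi$ the matrices $D=D_\xi$ and $B=B_\xi$ defined by

$$D(y,u)=(\Delta u,0,0),\qquad B(v,w,a)=(a\delta,0,0).$$

Both have norm at most $|\xi|$. The plant $\theta+\xi$ behaves as the plant $\theta$ with $v$ replaced by $v+\delta+\Delta u$. Its trajectory therefore solves $z=\Psi(\theta,K)(\omega+B\omega+Dz)$, which gives

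$$
\Psi(\theta+\xi,K)=T_\xi(\Psi(\theta,K)),\qquad T_\xi(\Psi)=(I-\Psi D)^{-1}\Psi(I+B). \tag{4}
$$

The inverse exists by strict causality of $\Delta$. Hence $K\in\mathcal K$ if and only if its nominal response $\Psi=\Psi(\hat\theta,K)$ satisfies

$$
r(\Psi):=\max_{\xi\in\Theta-\hat\theta}c(T_\xi(\Psi))\le0.
$$

This constraint is not convex in general. The next lemma, proved in Appendix A, collects the estimates we need on $T_\xi$.

**Lemma 1.** Let $\tau\ge2$, $\eta:=\epsilon\tau\le1/16$, $|\xi|\le\epsilon$ and $|\Psi|,|\Psi'|\le\tau$. Put $T=T_\xi(\Psi)$ and $T'=T_\xi(\Psi')$. Then:

- (a) $|T-\Psi|\le2\eta|\Psi|$ and $\|T-\Psi\|_F\le2\eta\|\Psi\|_F$.
- (b) $|T-\Psi-\Psi B-\Psi D\Psi|\le2\epsilon^2\tau^3$.
- (c) $\|T\|_F^2-\|T'\|_F^2\le\|\Psi\|_F^2-\|\Psi'\|_F^2+6\eta(\|\Psi\|_F+\|\Psi'\|_F)\|\Psi-\Psi'\|_F$.

### B. Proposed convex restriction for safe synthesis

Fix a design parameter $\tau\ge2$ and let $\mathcal R=\{\Psi\in\mathcal A(\hat\theta):|\Psi|\le\tau\}$.

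**Assumption 2.** There are $\sigma>0$ and $\Psi_s\in\mathcal R$ such that

$$
c(\Psi_s)\le-\sigma,\qquad \epsilon\le\min\Big\{\frac1{16\tau},\frac{\sigma}{22\tau^2}\Big\}.
$$

This assumption can be checked on the estimated model. It takes the place of the smallness and feasibility hypotheses of [1, Thm. 2], which involve the true plant. We do not claim that either set of hypotheses implies the other.

The design has two steps. First, solve the nominal problem

$$
\Psi_0=\arg\min\{\|\Psi\|_F^2:\ \Psi\in\mathcal R,\ c(\Psi)\le0\}. \tag{5}
$$

Second, define

$$
\begin{aligned}
L_\xi(\Psi)&=\Psi+\Psi B_\xi+\Psi_0D_\xi\Psi+\Psi D_\xi\Psi_0-\Psi_0D_\xi\Psi_0,\\
h(\Psi)&=\max_{\xi\in\Theta-\hat\theta}c(L_\xi(\Psi))+\epsilon\|\Psi-\Psi_0\|_\infty^2+2\epsilon^2\tau^3,
\end{aligned}
$$

and solve

$$
\hat\Psi=\arg\min\{\|\Psi\|_F^2:\ \Psi\in\mathcal R,\ h(\Psi)\le0\}. \tag{6}
$$

Let $\hat K$ be the controller with $\Psi(\hat\theta,\hat K)=\hat\Psi$.

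The tightening of [1] bounds the effect of the mismatch by products of norms. In $h$, the first-order effect is instead maximized jointly with the noise, and norm bounds are applied only to the remainders. The following lemma, proved in Appendix B, measures what is lost.

**Lemma 2.** Under Assumptions 1 and 2, every $\Psi\in\mathcal R$ satisfies

$$
c(\Psi)\le r(\Psi)\le h(\Psi)\le r(\Psi)+2\epsilon\|\Psi-\Psi_0\|_\infty^2+4\epsilon^2\tau^3\le c(\Psi)+11\epsilon\tau^2.
$$

**Theorem 1.** Under Assumptions 1 and 2, problems (5) and (6) are convex and have unique solutions, and $\hat K\in\mathcal K$.

*Proof.* The map $L_\xi$ is affine in $\Psi$, so $h$ is convex. The set $\mathcal R$ is compact and convex, and the objective is strictly convex. Both problems are feasible, since Lemma 2 gives $h(\Psi_s)\le-\sigma/2$. Finally, $r(\hat\Psi)\le h(\hat\Psi)\le0$. ∎

### C. Implementation

No search over scalar parameters is needed. Suppose that $\Delta$ ranges over a polytope with $V$ given vertices, and that $\delta$ ranges independently over a 2-norm ball, an $\infty$-norm ball, or their intersection.

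Since $L_\xi$ is also affine in $\xi$, only the $V$ vertices matter. In row $j$, maximizing over $\omega$ produces a weighted 1-norm. Maximizing over $\delta$ produces the support function of its set at $F_j\Psi^v$, which is second-order cone representable. Thus (6) is a semidefinite program of size polynomial in $V$, $n$ and the number of constraints.

For a time-invariant plant, $\Delta$ is block Toeplitz. A bound on $\|\Delta\|_\infty$ then defines a product of $p$ cross-polytopes, with $V=(2m(N-1))^p$. This is polynomial for fixed $p$, and equals $2(N-1)$ for single-input single-output plants. For a general $\Theta$, problem (6) is convex and semi-infinite, and we make no claim on its running time.

## IV. Suboptimality Analysis

The relevant measure of how restrictive the constraints are is the nominal cost per unit of safety margin,

$$
\mu=\frac{\|\Psi_s\|_F^2-\|\Psi_0\|_F^2}{\sigma}\ \ge0 .
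$$

It can be computed from the estimated model. We first compare $\hat K$ with a competitor that need not be safe. The proofs for this section are in Appendices C–F.

**Lemma 3.** Under Assumptions 1 and 2, let $\theta\in\Theta$ and let $K$ satisfy $\Psi:=\Psi(\hat\theta,K)\in\mathcal R$. Then

$$
J(\theta,\hat K)^2-J(\theta,K)^2\le2\mu\max\{h(\Psi),0\}+76\,\epsilon^2\tau^2J(\theta,K)^2 .
$$

A doubly-robust controller that beats $\hat K$ turns out to have a nominal response within $O(\sqrt\epsilon)$ of $\Psi_0$. At that distance, Lemma 2 shows that $h$ overestimates $r$ by only $O(\epsilon^2)$. This leads to our main result, which answers Q1.

**Theorem 2.** Let Assumptions 1 and 2 hold. Take any $\theta\in\Theta$ and any controller $K$ with $|\Psi(\theta,K)|\le3\tau/4$, and write $J=J(\theta,K)$.

*i)* If $K\in\mathcal K$, then

$$
J(\theta,\hat K)^2-J^2\le\epsilon^2\Big[76\tau^2J^2+8\mu\tau^3+4n\mu\tau\,(9J^2+11\mu\tau)\Big]. \tag{7}
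$$

*ii)* If $K$ is only required to be safe for $\theta$, then

$$
\frac{J(\theta,\hat K)^2-J^2}{J^2}\le26\,\frac{\mu\tau^2}{J^2}\,\epsilon+76\,\tau^2\epsilon^2 . \tag{8}
$$

If $\tau\ge2\sqrt n\,\|\Psi_s\|_F$, both statements hold without the restriction on $|\Psi(\theta,K)|$.

In (7) the competitor may depend on $\theta$, whereas $\hat K$ does not. Hence a designer who knows the true plant, and optimizes globally over the nonconvex set $\mathcal K$, gains only $O(\epsilon^2)$.

Taking $\theta=\theta^\star$ and $K=K^\star$ in (8) gives a replacement for (1). It contains no auxiliary function $S$ and has no explicit dependence on the horizon. If $\Psi_0$ has margin at least $22\epsilon\tau^2$, we can choose $\Psi_s=\Psi_0$. Then $\mu=0$ and the bound is quadratic, as for unconstrained certainty equivalence [4].

**Remark 1.** The proofs of Theorem 1 and of (8) use only that $h$ is convex and that $r\le h\le c+11\epsilon\tau^2$ on $\mathcal R$. By Lemma 1(a), the function $c+2\epsilon\tau^2$ also has these properties. Safety and (8) can therefore be obtained from one semidefinite program of polynomial size, for every $\Theta$. The finer function $h$ is what yields (7).

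### A. The exact first-order price of safety

We turn to Q2. Problem (3) is a quadratic program with one constraint $F_j\Psi\omega\le b_j$ for each row $j$ and each vertex $\omega$ of $\Omega$. Let $\Lambda$ be its set of Lagrange multipliers. These are the vectors $\lambda\ge0$ that vanish on the pairs $(j,\omega)$ inactive at $\Psi^\star$ and satisfy

$$
2\langle\Psi^\star,Z\rangle+\sum_{j,\omega}\lambda_{j,\omega}F_jZ\omega=0\qquad\text{for all }Z\in\mathcal A(\theta^\star)-\Psi^\star .
$$

Define

$$
s_{j,\omega}=\max_{(\Delta,\delta)\in\Theta-\theta^\star}F_j(\Psi^\star)^v\,(\delta+\Delta\Psi^\star_u\omega),\qquad
\kappa=\max_{\lambda\in\Lambda}\sum_{j,\omega}\lambda_{j,\omega}s_{j,\omega}. \tag{9}
$$

The number $s_{j,\omega}$ is the largest first-order increase of constraint $j$, under the noise $\omega$, that a plant in $\Theta$ can cause.

**Theorem 3.** Suppose that some controller $K_s$ satisfies $c(\Psi(\theta^\star,K_s))\le-2\sigma<0$, and fix $\tau\ge2\max\{1,|\Psi^\star|,|\Psi(\theta^\star,K_s)|\}$. There are $\epsilon_0,C>0$, independent of $\hat\theta$, $\Theta$ and $\epsilon$, with the following property. If Assumption 1 holds with $\epsilon\le\epsilon_0$, then Assumption 2 holds, $0\le\kappa\le C\epsilon$, and

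$$
\kappa-C\epsilon^2\ \le\ \inf_{K\in\mathcal K}J(\theta^\star,K)^2-J^{\star2}\ \le\ J(\theta^\star,\hat K)^2-J^{\star2}\ \le\ \kappa+C\epsilon^2 .
$$

Formula (9) also tells us when the rate is linear. Call a multiplier *sensitive* if $\lambda_{j,\omega}>0$ for some pair with $F_j(\Psi^\star)^v\ne0$.

**Corollary 1.** In the setting of Theorem 3:

*i)* If no multiplier is sensitive, the gap of $\hat K$ is $O(\epsilon^2)$, even when constraints are active.

*ii)* Suppose that some multiplier is sensitive, and that for a fixed $\rho>0$ the set $\Theta$ contains $\theta^\star+(0,\delta)$ whenever $\|\delta\|_2\le\rho\epsilon$. Then, for small $\epsilon$, the gap of every $K\in\mathcal K$ is at least a positive constant times $\epsilon$.

*Proof.* In the first case $\kappa=0$. In the second, $s_{j,\omega}\ge\rho\epsilon\|F_j(\Psi^\star)^v\|_2$ for all pairs. ∎

The response from $v$ to $y$ is invertible. Hence a positive multiplier on a nonzero output constraint is always sensitive.

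### B. Beyond affine controllers

A *policy* $\pi$ applies $u(t)=\bar u(t)+w(t)$, where $\bar u(t)$ is any Borel function of $y(0),\dots,y(t)$. Let $\Pi$ be the set of policies that are safe for every $\theta\in\Theta$. It includes adaptive policies that refine the model during operation. Let $J^\star_{\rm all}$ be the infimum of $J(\theta^\star,\pi)$ over the policies safe for $\theta^\star$.

Minimizing the nominal cost under the exact robust constraints remains first-order optimal in this class.

**Theorem 4.** Suppose that:

- some affine controller $K_s$ satisfies $c(\Psi(\theta^\star,K_s))\le-2\sigma<0$;
- the constraints $Fz\le b$ imply $\|u\|_\infty\le U$ for some finite $U$;
- $v$ is independent of $w$ and has a density $\varphi\in C^2(\mathbb R^{Np})$.

There are $\epsilon_0,C>0$, independent of $\hat\theta$, $\Theta$ and $\epsilon$, with the following property. If Assumption 1 holds with $\epsilon\le\epsilon_0$, then $\Pi\ne\emptyset$, and every $\hat\pi\in\Pi$ with $J(\hat\theta,\hat\pi)^2\le\inf_{\pi\in\Pi}J(\hat\theta,\pi)^2+\epsilon^2$ satisfies

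$$
J(\theta^\star,\hat\pi)^2\le (J^{\star}_{\rm all})^2+C\epsilon,\qquad
J(\theta^\star,\hat\pi)^2\le\inf_{\pi\in\Pi}J(\theta^\star,\pi)^2+C\epsilon^{3/2}.
$$

## V. Analytical Examples

All three examples have $N=2$, $m=p=1$, independent noise components, and

$$y(0)=1+v(0),\qquad y(1)=\beta+u(0)+v(1).$$

For every policy,

$$
J^2=6+\mathbb E\big[\bar u(0)^2+(\beta+\bar u(0))^2+\bar u(1)^2\big], \tag{10}
$$

and $\bar u(0)$ is a function of $v(0)$ that does not depend on $\beta$.

### A. Example: the order $\epsilon^2$ in (7) is optimal

Let $\Theta$ be given by $|\beta|\le\epsilon$, with constraints that the zero controller satisfies strictly at $\beta=0$. By (10), the costs of any policy at $\beta=\epsilon$ and $\beta=-\epsilon$ average at least $6+\epsilon^2$.

On each of these two plants, the linear controller $\bar u(0)=-\beta y(0)/4$, $\bar u(1)=0$ costs $6+3\epsilon^2/4$. Both controllers belong to $\mathcal K$ for small $\epsilon$. Every design therefore loses at least $\epsilon^2/4$ against $\mathcal K$ on one of the two plants.

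### B. Example: nonlinear policies cannot remove the linear term

Let the true plant have $\beta=2$, and impose $y(1)\le v_\infty+w_\infty$ together with loose input bounds. Safety forces $\bar u(0)\le-2$. By (10), the affine controller $\bar u=(-2,0)$ is optimal among all policies and costs $10$.

If $\Theta$ contains the plant with $\beta=2+\epsilon$, every $\pi\in\Pi$ has $\bar u(0)\le-2-\epsilon$. Its cost on the true plant is at least $10+4\epsilon$. Hence the order $\epsilon$ in (8) and in Theorem 4 cannot be improved in general.

### C. Example: the design of [1] is not first-order optimal

Consider linear controllers, with $v_\infty=w_\infty=1$, $\beta>4$ and the constraint $-u(0)\le3$. Let $\hat\theta=\theta^\star$, and let $\Theta$ be the set of [1] with $\epsilon_2=\epsilon_\infty=\epsilon$.

Write $\bar u(0)=k\,y(0)$. Safety for $\theta^\star$ means $k\ge-1$. By (10), the optimal gain is $k=-1$, and a controller with $k=-1+\nu$ has gap at least

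$$(2\beta-8)\nu+4\nu^2,$$

with equality if $\bar u(1)=0$. The smallest doubly-robust gain is $k=-2/(2+\epsilon)$. By Theorem 3, the gap of $\hat K$ is therefore

$$(\beta-4)\,\epsilon+O(\epsilon^2).$$

Now consider the tightened input constraint $f_{4,j}+f_{5,j}+f_{6,j}\le3$ of [1, Lemma 2]. The norm parameter appearing there is at least $|k|$, and $\|\hat y_0\|_\infty=\beta$. The three terms are thus at least $|k|$, $1$ and $-k+\epsilon\beta k^2$, respectively.

For $k<0$ we obtain $2\nu\ge\epsilon\beta(1-\nu)^2\ge\epsilon\beta(1-2\nu)$. Hence $\nu\ge\epsilon\beta/(2+2\epsilon\beta)$, which also holds for $k\ge0$. Every feasible point of the program of [1], for every choice of its scalar parameters, therefore has gap at least

$$\frac{\beta}{1+\epsilon\beta}\,(\beta-4)\,\epsilon .$$

As $\epsilon\to0$, this is $\beta$ times the optimal gap, and $\beta$ can be arbitrarily large.

## VI. Conclusions

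For strictly feasible problems with small model mismatch, guaranteed safety with affine output feedback costs $\kappa+O(\epsilon^2)$. Two convex programs attain this value without knowledge of the true plant.

Three questions remain. The constant in (7) grows with the horizon, and we do not know whether it must. Our implementation of (6) has polynomial size only for the uncertainty sets described in Section III-C. Finally, we do not know whether the exponent $3/2$ in Theorem 4 can be raised to $2$.

## Appendix

### A. Proof of Lemma 1

We have $|\Psi D|,|D\Psi|\le\eta$ and $|B|\le\epsilon\le\eta/2$, and the same bounds hold for $\Psi'$. From (4),

$$T-\Psi=(I-\Psi D)^{-1}\,\Psi\,(B+D\Psi).$$

The product of the norms of the two outer factors is at most $\frac{3\eta/2}{1-\eta}\le2\eta$. This proves (a).

Since $T=\Psi(I+B)+\Psi DT$, the matrix in (b) equals $\Psi D(T-\Psi)$. By (a), its norm is at most $2\eta^2\tau=2\epsilon^2\tau^3$.

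For (c), the identity $(I-\Psi'D)^{-1}\Psi'=\Psi'(I-D\Psi')^{-1}$ gives

$$T-T'=(I-\Psi D)^{-1}(\Psi-\Psi')(I-D\Psi')^{-1}(I+B).$$

Put $P=T-\Psi$ and $P'=T'-\Psi'$. Expanding the Neumann series yields

$$
\|P-P'\|_F\le\Big(\frac{1+\eta/2}{(1-\eta)^2}-1\Big)\|\Psi-\Psi'\|_F\le3\eta\|\Psi-\Psi'\|_F .
$$

Moreover,

$$
\|T\|_F^2-\|T'\|_F^2-\|\Psi\|_F^2+\|\Psi'\|_F^2=\langle P-P',T+T'\rangle+\langle\Psi-\Psi',P+P'\rangle .
$$

By (a), the right-hand side is at most

$$[3\eta(1+2\eta)+2\eta]\,(\|\Psi\|_F+\|\Psi'\|_F)\,\|\Psi-\Psi'\|_F,$$

and the bracket is at most $6\eta$. ∎

### B. Proof of Lemma 2

The first inequality holds because $\hat\theta\in\Theta$. Next,

$$
T_\xi(\Psi)-L_\xi(\Psi)=(\Psi-\Psi_0)D(\Psi-\Psi_0)+\big[T_\xi(\Psi)-\Psi-\Psi B-\Psi D\Psi\big].
$$

By Lemma 1(b), this matrix has $\infty$-norm at most $\epsilon\|\Psi-\Psi_0\|_\infty^2+2\epsilon^2\tau^3$. Since $c$ is 1-Lipschitz, the second and third inequalities follow.

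For the last one, Lemma 1(a) gives $r(\Psi)\le c(\Psi)+2\epsilon\tau^2$. In addition, $2\epsilon\|\Psi-\Psi_0\|_\infty^2\le8\epsilon\tau^2$ and $4\epsilon^2\tau^3\le\epsilon\tau^2$. ∎

### C. Proof of Lemma 3

Since $h(\Psi_s)\le-\sigma/2$, problem (6) satisfies Slater's condition. Hence there is $\lambda\ge0$ such that $\lambda h(\hat\Psi)=0$ and $\hat\Psi$ minimizes $\|\cdot\|_F^2+\lambda h$ over $\mathcal R$. By strong convexity,

$$
\|\hat\Psi\|_F^2+\|\Psi-\hat\Psi\|_F^2\le\|\Psi\|_F^2+\lambda h(\Psi)\qquad\text{for all }\Psi\in\mathcal R. \tag{11}
$$

By Lemma 2, $\hat\Psi$ is feasible for (5), so $\|\hat\Psi\|_F\ge\|\Psi_0\|_F$. Evaluating (11) at $\Psi_s$ then gives $\lambda\sigma/2\le\mu\sigma$. Thus $\lambda\le2\mu$.

Now let $\Psi=\Psi(\hat\theta,K)$, $d=\|\Psi-\hat\Psi\|_F$ and $\eta=\epsilon\tau$. Apply Lemma 1(c) to the pair $(\hat\Psi,\Psi)$ with $\xi=\theta-\hat\theta$. Using (11) and $\|\hat\Psi\|_F\le\|\Psi\|_F+d$, we get

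$$
\begin{aligned}
J(\theta,\hat K)^2-J(\theta,K)^2&\le\lambda h(\Psi)-d^2+6\eta(2\|\Psi\|_F+d)\,d\\
&\le\lambda h(\Psi)-\tfrac58d^2+12\eta\|\Psi\|_F\,d\\
&\le\lambda h(\Psi)+\tfrac{288}{5}\eta^2\|\Psi\|_F^2 .
\end{aligned}
$$

Lemma 1(a) gives $\|\Psi\|_F\le\frac87J(\theta,K)$. The claim follows because $\frac{288}5\cdot\frac{64}{49}<76$. ∎

### D. Proof of Theorem 2

Write $\hat J=J(\theta,\hat K)$, $\Psi=\Psi(\hat\theta,K)$ and $\eta=\epsilon\tau$. We may assume $J\le\hat J$, since otherwise there is nothing to prove.

*The norm restriction.* The response $\Psi_s$ is feasible for (6). By Lemma 1(a),

$$|\Psi(\theta,K)|\le\sqrt n\,\hat J\le\tfrac98\sqrt n\,\|\hat\Psi\|_F\le\tfrac98\sqrt n\,\|\Psi_s\|_F.$$

If $\tau\ge2\sqrt n\|\Psi_s\|_F$, this is at most $9\tau/16$, so the restriction holds automatically.

In all cases, Lemma 1(a) applied to $\Psi(\theta,K)$ with the mismatch $\hat\theta-\theta$ yields

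$$
|\Psi|\le\tfrac98\cdot\tfrac34\tau\le\tau,\qquad |\Psi-\Psi(\theta,K)|\le2\epsilon\tau^2 .
$$

In particular $\Psi\in\mathcal R$, and Lemma 3 applies.

*Statement ii).* Safety for $\theta$ gives $c(\Psi)\le2\epsilon\tau^2$. By Lemma 2, $h(\Psi)\le13\epsilon\tau^2$. Lemma 3 now gives (8).

*Statement i).* Let $\alpha=11\epsilon\tau^2/\sigma\le1/2$. By convexity of $c$ and Lemma 2, the response $(1-\alpha)\Psi_0+\alpha\Psi_s$ is feasible for (6). Therefore

$$\|\hat\Psi\|_F^2-\|\Psi_0\|_F^2\le\alpha\mu\sigma=11\epsilon\tau^2\mu .$$

Lemma 1(a) gives $(1-2\eta)\|\Psi\|_F\le J\le\hat J\le(1+2\eta)\|\hat\Psi\|_F$. Hence

$$
\|\Psi\|_F^2-\|\hat\Psi\|_F^2\le\frac{J^2}{(1-2\eta)^2}-\frac{J^2}{(1+2\eta)^2}=\frac{8\eta J^2}{(1-4\eta^2)^2}\le9\epsilon\tau J^2 .
$$

Since $K\in\mathcal K$, we have $c(\Psi)\le r(\Psi)\le0$, so $\Psi$ is feasible for (5). As $\Psi_0$ is the point of least norm in that convex feasible set,

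$$
\|\Psi-\Psi_0\|_F^2\le\|\Psi\|_F^2-\|\Psi_0\|_F^2\le\epsilon\tau\,(9J^2+11\mu\tau).
$$

Lemma 2 and $r(\Psi)\le0$ now give

$$h(\Psi)\le2n\epsilon^2\tau\,(9J^2+11\mu\tau)+4\epsilon^2\tau^3 .$$

Substituting this into Lemma 3 proves (7). ∎

### E. Proof of Theorem 3

All constants below are independent of $\hat\theta$, $\Theta$ and $\epsilon$. We decrease $\epsilon_0$ finitely many times.

*Preliminaries.* Index the pairs $(j,\omega)$ by $i$, and put

$$a_i(Z)=F_jZ\omega,\qquad \ell_i(\Psi)=a_i(\Psi)-b_j,\qquad \bar\Psi=\Psi(\theta^\star,K_s).$$

The set $\Lambda$ is nonempty because (3) is a solvable convex program with linear constraints. For $\lambda\in\Lambda$ and $\Psi\in\mathcal A(\theta^\star)$, stationarity and complementarity give

$$
\|\Psi\|_F^2-J^{\star2}=\|\Psi-\Psi^\star\|_F^2-\sum_i\lambda_i\ell_i(\Psi). \tag{12}
$$

Taking $\Psi=\bar\Psi$ shows that $\sum_i\lambda_i\le\|\bar\Psi\|_F^2/(2\sigma)$, so $\Lambda$ is compact. The set $\Theta-\theta^\star$ contains $0$ and has radius at most $2\epsilon$. Hence $0\le s_i=O(\epsilon)$ and $0\le\kappa=O(\epsilon)$.

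For $\Psi\in\mathcal A(\theta^\star)$, let $r_i(\Psi)=\max_{\xi\in\Theta-\theta^\star}\ell_i(T_\xi(\Psi))$. By (4), the controller with true response $\Psi$ is in $\mathcal K$ if and only if $r_i(\Psi)\le0$ for all $i$. Observe that

$$s_i=\max_{\xi\in\Theta-\theta^\star}a_i(\Psi^\star B_\xi+\Psi^\star D_\xi\Psi^\star).$$

On $\{|\Psi|\le\tau\}$, the map $\Psi\mapsto\Psi B_\xi+\Psi D_\xi\Psi$ is Lipschitz with constant $O(\epsilon)$. Together with Lemma 1(b), applied with $2\epsilon$, this gives a constant $C_1$ such that

$$
|r_i(\Psi)-\ell_i(\Psi)-s_i|\le C_1\big(\epsilon\|\Psi-\Psi^\star\|_F+\epsilon^2\big)\qquad\text{if }|\Psi|\le\tau. \tag{13}
$$

*Lower bound.* Let $K\in\mathcal K$, $\Psi=\Psi(\theta^\star,K)$ and $d=\|\Psi-\Psi^\star\|_F$. By (12), the gap of $K$ is at least $d^2$. If $d>\tau/(2\sqrt n)$, this exceeds $\kappa$ for small $\epsilon$.

Otherwise $|\Psi|\le\tau$. Choose $\lambda$ attaining the maximum in (9). Then (12), (13) and $r_i(\Psi)\le0$ give

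$$
\|\Psi\|_F^2-J^{\star2}\ge\kappa+d^2-C_1(\epsilon d+\epsilon^2)\sum_i\lambda_i\ge\kappa-O(\epsilon^2),
$$

where the last step minimizes over $d$.

*A doubly-robust controller attaining $\kappa$.* Consider the linear program

$$
\min_{Z\in\mathcal A(\theta^\star)-\Psi^\star}2\langle\Psi^\star,Z\rangle\quad\text{subject to}\quad a_i(Z)\le-s_i\ \text{ for all $i$ active at }\Psi^\star .
$$

A positive multiple of $\bar\Psi-\Psi^\star$ is feasible. The dual program is the maximization over $\Lambda$ in (9), so the optimal value is $\kappa$ and is attained.

The optimal set contains a minimal face of the feasible polyhedron. Such a face is the solution set, within $\mathcal A(\theta^\star)-\Psi^\star$, of a subsystem $a_i(Z)=-s_i$, $i\in I'$. Its point of least norm depends linearly on $s$. There are finitely many choices of $I'$, so some optimal $Z$ satisfies $\|Z\|_F=O(\epsilon)$.

Put $\Psi_1=\Psi^\star+Z$. Then $\|\Psi_1\|_F^2=J^{\star2}+\kappa+O(\epsilon^2)$. Moreover, $\ell_i(\Psi_1)+s_i\le0$ for all $i$. This holds by construction for active indices, and for small $\epsilon$ for the others.

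For $0\le\alpha\le\epsilon$, let $\Psi_2=(1-\alpha)\Psi_1+\alpha\bar\Psi$. For small $\epsilon$,

$$
\ell_i(\Psi_2)+s_i\le\alpha(s_i-2\sigma)\le-\alpha\sigma,\qquad\|\Psi_2-\Psi^\star\|_F\le C_2\epsilon,\qquad|\Psi_2|\le\tfrac34\tau,
$$

with $C_2$ independent of $\alpha$. Choose $\alpha=C_1(C_2+1)\epsilon^2/\sigma$, which is at most $\epsilon$ for small $\epsilon$. By (13), $r_i(\Psi_2)\le0$ for all $i$. The controller $K_2$ with true response $\Psi_2$ is thus in $\mathcal K$, and

$$J(\theta^\star,K_2)^2\le\|\Psi_1\|_F^2+\alpha\|\bar\Psi\|_F^2\le J^{\star2}+\kappa+O(\epsilon^2).$$

*Upper bound.* Let $\Psi_s=\Psi(\hat\theta,K_s)$. For small $\epsilon$, Lemma 1(a) gives $\Psi_s\in\mathcal R$ and $c(\Psi_s)\le-2\sigma+2\epsilon\tau^2\le-\sigma$. Hence Assumption 2 holds, with $\mu\le(9/8)^2\|\bar\Psi\|_F^2/\sigma$. Applying (7) with $\theta=\theta^\star$ and $K=K_2$ proves the last inequality of the theorem. The middle one holds because $\hat K\in\mathcal K$. ∎

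### F. Proof of Theorem 4

Write $\theta^\star=(G,y_0)$. All constants are uniform in the policies and in $\xi\in\Theta-\theta^\star$.

*Step 1: coordinates.* Let $e=y-y_0-G\bar u$. Since $G$ is strictly causal, policies correspond bijectively to causal Borel maps $\bar u=\pi(e)$. These coordinates are used only in the analysis. On the plant $\theta^\star+\xi$,

$$
e=v+Gw+d,\qquad d=\delta+\Delta(\pi(e)+w).
$$

The trajectory is $z(e,w,\pi(e))$, where $z(e,w,\bar u)=(y_0+G\bar u+e,\ \bar u+w)$.

If a policy is safe for a plant, then $\|\bar u\|_\infty\le U$ along its trajectories on that plant. Indeed, $\bar u(t)$ does not depend on $w(t)$, which may be zero. Clipping the entries of $\pi$ to $[-U,U]$ leaves those trajectories unchanged. We may therefore assume $\|\pi(e)\|_\infty\le U$ for all $e$. Then

$$\|d\|_\infty\le\gamma v_\infty,\qquad \gamma:=2\epsilon(1+U+w_\infty)/v_\infty .$$

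We take $\gamma\le1$, so that all integrals below are over a fixed bounded set.

*Step 2: dependence of the cost on the plant.* Let $f_\xi(\pi)=J(\theta^\star+\xi,\pi)^2$. For fixed $w$, the block $d(t)$ depends only on $e(0),\dots,e(t-1)$. The map $e\mapsto v=e-Gw-d$ is therefore a bijection, and it preserves Lebesgue measure by Fubini's theorem. Hence

$$
f_\xi(\pi)=\mathbb E_w\int\|z(e,w,\pi(e))\|_2^2\;\varphi(e-Gw-d)\,\mathrm de. \tag{14}
$$

The density has compact support, so its Hessian is bounded by some $M>0$. Taylor's formula gives

$$
f_\xi(\pi)=f_0(\pi)-R_\xi(\pi)+O(\epsilon^2), \tag{15}
$$

where

$$R_\xi(\pi)=\mathbb E_w\int\|z(e,w,\pi(e))\|_2^2\;d^{\mathsf T}\nabla\varphi(e-Gw)\,\mathrm de=O(\epsilon).$$

The factor $\|z\|_2^2\,d$ is Lipschitz in the value $\pi(e)$, with constant $O(\epsilon)$. Also, the inequalities

$$0\le\varphi\big(v-\nabla\varphi(v)/M\big)\le\varphi(v)-\|\nabla\varphi(v)\|_2^2/(2M)$$

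give Glaeser's bound $\|\nabla\varphi\|_2\le\sqrt{2M\varphi}$. By the Cauchy–Schwarz inequality,

$$
|R_\xi(\pi)-R_\xi(\pi')|\le O(\epsilon)\,\|\pi-\pi'\|_{L^2},\qquad\|\pi\|_{L^2}^2:=\mathbb E\|\pi(v+Gw)\|_2^2. \tag{16}
$$

*Step 3: making a policy robust.* Let $\pi$ be safe for $\theta^\star$, and let $\pi_s$ be the clipped policy of $K_s$. On $\theta^\star$, the signal $e=v+Gw$ does not depend on the policy. Hence $\pi_\alpha=(1-\alpha)\pi+\alpha\pi_s$, for $\alpha\in[0,1]$, is safe for $\theta^\star$ with margin $2\alpha\sigma$. Define

$$\tilde\pi(e)=\pi_\alpha\big(e/(1+\gamma)\big).$$

Run $\tilde\pi$ on $\theta^\star+\xi$ and put $(e',v',w')=(e,\,v+d,\,w)/(1+\gamma)$. The noise $(v',w')$ is admissible and $e'=v'+Gw'$. Thus $z(e',w',\pi_\alpha(e'))$ is a trajectory of $\pi_\alpha$ on $\theta^\star$, and has margin $2\alpha\sigma$. The actual trajectory $z(e,w,\pi_\alpha(e'))$ differs from it by $(e-e',w-w')=O(\epsilon)$. Taking $\alpha$ to be a large enough constant times $\epsilon$ gives $\tilde\pi\in\Pi$.

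Now substitute $e=(1+\gamma)e'$ in formula (14) for $f_0(\tilde\pi)$. The Jacobian is $1+O(\epsilon)$, the density is Lipschitz, and $\pi_\alpha-\pi=O(\epsilon)$ uniformly. Therefore $f_0(\tilde\pi)\le f_0(\pi)+O(\epsilon)$.

*Step 4: conclusion.* Let $\hat\xi=\hat\theta-\theta^\star$. For every $\pi$ safe for $\theta^\star$, equation (15) and Step 3 give

$$
f_0(\hat\pi)\le f_{\hat\xi}(\hat\pi)+O(\epsilon)\le f_{\hat\xi}(\tilde\pi)+O(\epsilon)\le f_0(\pi)+O(\epsilon).
$$

This proves the first bound.

For the second, let $\pi\in\Pi$ satisfy $f_0(\pi)\le f_0(\hat\pi)$. The midpoint of $\pi$ and $\hat\pi$ is safe for $\theta^\star$. By the parallelogram identity,

$$
(J^{\star}_{\rm all})^2\le f_0\Big(\frac{\pi+\hat\pi}2\Big)\le f_0(\hat\pi)-\tfrac14\|\pi-\hat\pi\|_{L^2}^2 .
$$

The first bound then gives $\|\pi-\hat\pi\|_{L^2}=O(\sqrt\epsilon)$. Finally, (15), (16) and the choice of $\hat\pi$ yield

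$$
f_0(\hat\pi)-f_0(\pi)=f_{\hat\xi}(\hat\pi)-f_{\hat\xi}(\pi)+R_{\hat\xi}(\hat\pi)-R_{\hat\xi}(\pi)+O(\epsilon^2)\le O(\epsilon^{3/2}).\qquad∎
$$
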